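# Accuracy Thresholds for State and Adjoint Solves in the Conjugate–Gradient Step of Inexact TRIP SQP Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact trust–region interior–point (TRIP) SQP algorithms of Heinkenschloss and Vicente compute the tangential component of a step by conjugate gradients. With a full Hessian, every inner iteration needs one state solve and one adjoint solve, and errors in these solves destroy the symmetry on which the method relies. We determine, up to logarithmic factors, how accurate the two solves must be in the worst case. The setting is the decoupled approach for linear–quadratic tracking problems without bounds, with a control–to–state map of norm at most one and regularization parameter $\gamma$.

For a fixed truncation tolerance, relative errors a logarithmic factor below $\gamma^{1/2}$ in the state solve and below $\gamma^{3/4}$ in the adjoint solve preserve the bound of $\mathcal O(\gamma^{-1/2}\log(1/\gamma))$ inner iterations. Neither exponent can be lowered. A fixed linear state solver with relative error $10\gamma^{1/2}\log(1/\gamma)$ can keep the residual above 30% of its initial value for any prescribed number of iterations, provided the dimension is large enough. Adjoint errors of relative size $\mathcal O(\gamma^{3/4})$, varying with the iteration, can force order $1/\gamma$ iterations.

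**Keywords.** trust–region methods, SQP, conjugate gradients, inexact linear solvers, lower bounds, optimal control

**AMS subject classification.** 49M37, 65F10, 90C06

## 1. Introduction

This paper is concerned with the inner iteration of the inexact TRIP SQP algorithms of Heinkenschloss and Vicente [6], which extend the algorithms of [2]. We consider the distributed control problem

$$
\text{minimize}\ \ \tfrac12\|y-y_d\|^2+\tfrac{\gamma}{2}\|u\|^2\qquad\text{subject to}\ \ C_y\,y-u=0, \tag{1.1}
$$

where $0<\gamma\le1$, the matrix $C_y$ is nonsingular, and $K=C_y^{-1}$ satisfies $\|K\|\le1$. The reduced Hessian is

$$A=\gamma I+K^TK .$$

To multiply a vector $d$ by $A$ one solves a state equation and then an adjoint equation. We assume that the computed solutions $\hat y$ and $\hat z$ satisfy

$$
\|\hat y-Kd\|\le\eta_s\|Kd\|,\qquad \|\hat z-K^T\hat y\|\le\eta_a\|K^T\hat y\|, \tag{1.2}
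$$

with $\eta_s,\eta_a\in[0,1)$, and that $\gamma d+\hat z$ is used in place of $Ad$. Such bounds are delivered, for instance, by a fixed number of steps of a contractive iteration started at zero. All other operations are exact.

In [6, §7.2] it is observed that inexact products make the conjugate–gradient subproblem nonsymmetric. The authors protect global convergence by comparing the final inner iterate with the first one, and they list the loss of symmetry as a topic for further study [6, §10]. Their theory does not say whether the inner iteration stops, or how soon. We show how far it can be extended in this direction.

Let $\eta_s=\gamma^{a}$ and $\eta_a=\gamma^{b}$ with $a,b>0$, and fix a truncation tolerance $\epsilon<1/2$. For small $\gamma$, the worst–case number of inner iterations, over all dimensions, is as follows.

| Accuracy | Inner iterations | Result |
|---|---|---|
| $a>1/2$ and $b>3/4$ | $\mathcal O(\gamma^{-1/2}\log(1/\gamma))$ | Theorem 3.1 |
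| $a<1/2$, even with exact adjoint solves | unbounded | Theorem 4.1 |
| $b<3/4$, even with exact state solves | at least of order $\gamma^{-1}$ | Theorem 5.1 |

Thus, to retain the speed of exact conjugate gradients, the adjoint solve needs about one and a half times as many correct digits as the state solve. The residual rules that suffice for global convergence [6, (1.3)] are ordered the other way: they are stricter for the state solve.

Krylov methods with inexact products have been studied extensively. The papers [14], [18] bound the gap between the true and the recursively updated residual. The closest work to ours is that of Gratton, Simon, and Toint [3], who measure product errors in the primal–dual energy norm that also governs our state errors. Their result for conjugate gradients [3, Theorem 2.7] assumes that the recursive residual becomes small. Theorems 3.1 and 4.1 address when it does.

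Convergence rates under perturbations follow from the work of Paige [12] and Greenbaum [4]; see also [1], [11]. There the errors are measured normwise and must be small compared with the least eigenvalue, which here means relative errors below $\gamma$. Other methods for almost symmetric systems and for inexact SQP subproblems are given in [9] and [5]. We know of no earlier lower bounds for the conjugate–gradient recurrences under (1.2).

Several earlier ideas enter the proofs. Section 3 perturbs identities that, for exact products, follow from the relations of Hestenes and Stiefel [7]. As in Strakoš and Tichý [16], only local orthogonality is used. Treating the defects in these identities as almost conserved quantities was suggested by the integrals of the discrete Neumann system [10]. A different analysis of exact conjugate gradients without polynomials is given in [8]. The stagnation in Section 4 is related to the jamming of the Fletcher–Reeves method described by Powell [13]. Its proof combines the Christoffel–Darboux identity with the two–constants argument of potential theory.

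Section 2 states the inner algorithm, and Section 3 gives the sufficient conditions. The two lower bounds, which are the main results, are proved in Sections 4 and 5 and do not depend on Section 3. Section 6 lists what remains open.

Norms without a subscript are Euclidean, and $\|v\|_M^2=v^TMv$. Logarithms are natural and $\mathrm i$ is the imaginary unit. The outer iteration is fixed, so subscripts count inner iterations.

## 2. Inexact computation of the tangential component

### 2.1. The conjugate–gradient algorithm

Problem (1.1) has no bounds. The affine scaling matrix is therefore the identity, and we omit the diagonal term of the model that stems from differentiating it. With the exact full Hessian, the decoupled tangential subproblem is

$$
\text{minimize}\ \ -b^Ts+\tfrac12s^TAs\qquad\text{subject to}\ \ \|s\|\le\delta,
$$

where, from now on, $-b\neq0$ denotes the reduced gradient. Every $b$ can occur. Indeed, at an iterate $(y,0)$ with $\|y\|\le\delta$ and quasi–normal component $(-y,0)$, we have $b=K^Ty_d$.

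The loop of [6, Algorithm 7.1], which adapts the method of Steihaug [15] and Toint [17], takes the following form.

**ALGORITHM 2.1** (Inexact truncated conjugate gradients).

1. Set $s_0=0$ and $r_0=d_0=b$, and choose $\epsilon\in(0,1)$.
2. For $k=0,1,2,\dots$ do
   - 2.1 Compute $w_k=\gamma d_k+\hat z$, where (1.2) holds with $d=d_k$, and set $\alpha_k=\|r_k\|^2/d_k^Tw_k$.
   - 2.2 If $\alpha_k\le0$ or $\|s_k+\alpha_kd_k\|>\delta$, follow $d_k$ to the boundary and stop.
   - 2.3 Set $s_{k+1}=s_k+\alpha_kd_k$ and $r_{k+1}=r_k-\alpha_kw_k$.
   - 2.4 If $\|r_{k+1}\|\le\epsilon\|r_0\|$, stop.
   - 2.5 Set $d_{k+1}=r_{k+1}+(\|r_{k+1}\|^2/\|r_k\|^2)\,d_k$.

The same computed product is used in Steps 2.1 and 2.3. In every situation considered below, $d_k^Tw_k>0$.

The recurrences and (1.2) are homogeneous in $b$. Given finitely many iterations and any $\delta>0$, we can therefore scale $b$ so that Step 2.2 never intervenes. For this reason the trust region is ignored in the proofs of the lower bounds. At an infeasible outer iterate, the same scaling brings the residuals of these inner solves below the absolute tolerances [6, (9.1)–(9.2)].

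### 2.2. Relations that survive the inexactness

As long as $r_k\ne0$, define

$$
\rho_k=\|r_k\|^2,\qquad p_k=d_k/\rho_k,\qquad e_k=w_k/\rho_k-Ap_k,\qquad c_k=\alpha_k\rho_k,\qquad S_k=\|p_k\|^2 .
$$

With $p_{-1}=0$, the recurrences read

$$
p_k=p_{k-1}+\frac{r_k}{\rho_k},\qquad r_{k+1}=r_k-c_k(Ap_k+e_k),\qquad \frac1{c_k}=p_k^T(Ap_k+e_k). \tag{2.1}
$$

Whatever the errors are, induction gives

$$
p_k^Tr_k=1,\qquad p_k^Tr_{k+1}=0,\qquad S_k=\sum_{j\le k}\frac1{\rho_j}. \tag{2.2}
$$

## 3. Convergence of the inner iteration

In this section we divide $A$ and the computed products by $\gamma$, and keep the same symbols. This leaves $r_k$, $d_k$, and the relative errors of the iterates unchanged. Set

$$
\kappa=2/\gamma,\qquad \eta_1=\eta_s,\qquad \eta_2=2\eta_a\gamma^{-1/2},\qquad a_k=p_k^TAp_k .
$$

Before the division, the error in a product is $K^T(\hat y-Kd)+(\hat z-K^T\hat y)$, and we have $KA^{-1}K^T\preceq I$, $\|Kd\|\le\|d\|_A$, and $\|K^T\hat y\|\le2\|Kd\|$. After the division, therefore,

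$$
I\preceq A\preceq\kappa I,\qquad e_k=e_k'+e_k'',\qquad \|e_k'\|_{A^{-1}}\le\eta_1\sqrt{a_k},\qquad \|e_k''\|\le\eta_2\sqrt{a_k}. \tag{3.1}
$$

No other property of the problem is used in this section. Let

$$\bar\eta=\eta_1+\eta_2,\qquad \eta_0=\eta_1+\eta_2\kappa^{-1/2},$$

and assume that $\bar\eta\le1/2$. Then

$$
\|e_k\|_{A^{-1}}\le\bar\eta\sqrt{a_k},\qquad \tfrac23\le c_ka_k\le2 . \tag{3.2}
$$

We write $E_k=\|r_k\|_{A^{-1}}^2$ and introduce the sums

$$
X_k=\sum_{j<k}c_jS_j,\qquad \Theta_k=\sum_{j<k}\frac1{\rho_jS_j},\qquad Z_k=\sum_{j<k}c_j\sqrt{S_j}\,\|e_j\|_{A^{-1}} .
$$

The Cauchy–Schwarz inequality and (3.2) give

$$
\sum_{j<k}\sqrt{\alpha_j}\le\sqrt{X_k\Theta_k},\qquad Z_k\le\bar\eta\sqrt{2kX_k}. \tag{3.3}
$$

The first lemma uses the lower end of the spectrum.

**LEMMA 3.1.** *If $r_0,\dots,r_{k-1}$ are nonzero, then $S_jE_j\le(1+Z_j)^2$ for $j<k$, and*

$$X_k\le(1+Z_{k-1})^2\,\Theta_k+2Z_k .$$

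*Proof.* Let $m_j=p_j^TA^{-1}r_j$ and $m_j^+=p_j^TA^{-1}r_{j+1}$, with $m_{-1}^+=0$. From (2.1) and (2.2),

$$
E_j-E_{j+1}=c_j+c_je_j^TA^{-1}(r_j+r_{j+1}), \tag{3.4}
$$

$$
m_j-m_j^+=c_jS_j+c_je_j^TA^{-1}p_j,\qquad m_j-m_{j-1}^+=E_j/\rho_j. \tag{3.5}
$$

Define $D_0=0$ and $D_{j+1}=S_jE_{j+1}-m_j^+$. By (2.2) and (3.5), we also have $D_j=S_jE_j-m_j$ for $j<k$. Hence

$$
D_{j+1}-D_j=-c_je_j^TA^{-1}(v+v^+),\qquad v=S_jr_j-\tfrac12p_j,\quad v^+=S_jr_{j+1}-\tfrac12p_j .
$$

Since $p_j^TA^{-1}p_j\le S_j$,

$$
\|v\|_{A^{-1}}^2\le S_j(D_j+\tfrac14),\qquad \|v^+\|_{A^{-1}}^2\le S_j(D_{j+1}+\tfrac14).
$$

It follows that $(D_j+\frac14)^{1/2}$ is real and increases by at most $c_j\sqrt{S_j}\|e_j\|_{A^{-1}}$ in iteration $j$. Thus $D_j+\frac14\le(\frac12+Z_j)^2$ for $j\le k$.

The inequality $m_j\le\sqrt{S_jE_j}$ gives $(\sqrt{S_jE_j}-\frac12)^2\le D_j+\frac14$, which proves the first assertion. Similarly, $(m_{k-1}^+)^2\le S_{k-1}E_k=D_k+m_{k-1}^+$ gives $m_{k-1}^+\ge-Z_k$. Summing (3.5), we obtain

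$$
X_k\le\sum_{j<k}\frac{S_jE_j}{\rho_jS_j}-m_{k-1}^++Z_k ,
$$

and the second assertion follows. □

The second lemma uses the upper end of the spectrum. Here the two kinds of error act differently.

**LEMMA 3.2.** *If $r_0,\dots,r_k$ are nonzero, then*

$$
\alpha_k^{-1/2}\le\sqrt{3\kappa/2}\,\Big(1+4k\eta_0+2\eta_2\sqrt{2kX_k}\Big).
$$

*Proof.* Let $n_j=p_j^TAr_j$ and $n_j^+=p_j^TAr_{j+1}$. Define $\Omega_0=0$ and $\Omega_{j+1}=a_j\rho_{j+1}+n_j^+$. The first relation in (2.1) shows that also $\Omega_j=a_j\rho_j-n_j$. Using

$$\rho_{j+1}-\rho_j=-c_j(Ap_j+e_j)^T(r_j+r_{j+1})\qquad\text{and}\qquad 1-c_ja_j=c_je_j^Tp_j,$$

we find

$$
\Omega_{j+1}-\Omega_j=-c_je_j^T(v+v^+),\qquad v=a_jr_j-n_jp_j,\quad v^+=a_jr_{j+1}-n_j^+p_j. \tag{3.6}
$$

Now

$$
\|v\|_A^2=a_j\big(a_j\,r_j^TAr_j-n_j^2\big)\le a_j\Big(\kappa\Omega_j+\tfrac{\kappa^2}4-\big(n_j-\tfrac\kappa2\big)^2\Big).
$$

Hence $U_j=(\Omega_j/\kappa+\frac14)^{1/2}$ is real, and

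$$
\|v\|_A\le\kappa\sqrt{a_j}\,U_j,\qquad |n_j|\le\kappa(U_j+\tfrac12),\qquad a_j\rho_j=\Omega_j+n_j\le\kappa(U_j+\tfrac12)^2. \tag{3.7}
$$

The last two bounds give $\|v\|\le(\sqrt{\kappa a_j}+\kappa\sqrt{S_j})(U_j+\frac12)$. The same calculation, with $-n_j^+$ in place of $n_j$, bounds $\|v^+\|_A$ and $\|v^+\|$ by the same expressions with $U_{j+1}$ in place of $U_j$.

In (3.6) we pair $e_j'$ with the $A$–norm and $e_j''$ with the Euclidean norm. By (3.1) and (3.2),

$$
U_{j+1}^2-U_j^2\le\xi_j\,(U_j+U_{j+1}+1),\qquad \xi_j=2\eta_0+\eta_2\sqrt{2c_jS_j}.
$$

Let $V_j=\max\{U_j,\frac12\}$. If $V_{j+1}>V_j$, then $V_{j+1}^2-V_j^2\le2\xi_j(V_j+V_{j+1})$. So $V_{j+1}\le V_j+2\xi_j$ in all cases, and

$$V_k\le\tfrac12+4k\eta_0+2\eta_2\sqrt{2kX_k}.$$

Finally, $1/\alpha_k\le\frac32a_k\rho_k$ by (3.2), and (3.7) completes the proof. □

From now on let

$$T=1+\log\frac{4\kappa}{\epsilon^2}=1+\log\frac{8}{\gamma\epsilon^2}>3 .$$

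**LEMMA 3.3.** *Algorithm 2.1 stops in fewer than $N$ iterations if*

$$
12\,\bar\eta^2NT\le1\qquad\text{and}\qquad\sum_{j<N}\frac1{3+4j\eta_0}>3\sqrt\kappa\,T. \tag{3.8}
$$

*Proof.* The first condition implies $\bar\eta\le1/2$. Suppose that the conclusion fails. Then $w_0,\dots,w_{N-1}$ are computed, and $\rho_j>\epsilon^2\rho_0$ for $j<N$. Define $r_N$ by (2.1). We claim that $Z_k\le1$, $\Theta_k\le T$, and $X_k\le6T$ for all $k\le N$.

This is clear for $k=0$. Let $Z_{k-1}\le1$. By Lemma 3.1, $S_{k-1}\rho_{k-1}\le\kappa S_{k-1}E_{k-1}\le4\kappa$, so that $S_{k-1}/S_0\le4\kappa/\epsilon^2$. For $j\ge1$,

$$\frac1{\rho_jS_j}=1-\frac{S_{j-1}}{S_j}\le\log\frac{S_j}{S_{j-1}},$$

and hence $\Theta_k\le T$. Lemma 3.1 now gives $X_k\le4T+2Z_k$. By (3.3) and (3.8), $Z_k^2\le X_k/(6T)\le(2+Z_k)/3$. Therefore $Z_k\le1$ and $X_k\le6T$, which proves the claim.

Lemma 3.2 yields $\alpha_j^{-1/2}\le\sqrt{3\kappa/2}\,(3+4j\eta_0)$ for $j<N$, whereas (3.3) yields $\sum_{j<N}\sqrt{\alpha_j}\le\sqrt6\,T$. Together these contradict (3.8). □

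**THEOREM 3.1.** *Let Algorithm 2.1 be applied to a problem (1.1), with errors satisfying (1.2).*

(i) *If*

$$\eta_s\le\frac{\gamma^{1/2}}{250\,T}\qquad\text{and}\qquad\eta_a\le\frac{\gamma^{3/4}}{250\,T},$$

*then it stops within $17\gamma^{-1/2}T$ iterations. If it stops in Step 2.4, the final iterate $s$ and the point $s_*=A^{-1}b$ satisfy*

$$\|s-s_*\|_A\le\Big(\epsilon\sqrt{2/\gamma}+\tfrac1{10}\Big)\|s_*\|_A .$$

(ii) *If $\eta_a=0$ and $\eta_s\le\gamma^{1/2}\log(2/\gamma)/(70\,T)$, then it stops within $120\gamma^{-3/4}T$ iterations.*

*Proof.* (i) The hypotheses imply $\eta_0\le\kappa^{-1/2}/(52T)$ and $\bar\eta\le\kappa^{-1/4}/(52T)$. Take $N=\lfloor12\sqrt\kappa\,T\rfloor+1\le13\sqrt\kappa\,T$. Then $4j\eta_0\le1$ for $j<N$, and both conditions in (3.8) hold. This gives the iteration bound.

Now let $s=s_k$ be returned in Step 2.4. Since $b-As_k=r_k+\sum_{j<k}c_je_j$,

$$\|s_k-s_*\|_A\le\sqrt{E_k}+g,\qquad g=\sum_{j<k}c_j\|e_j\|_{A^{-1}} .$$

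Let $Y^2=\max_{l\le k}\big(E_l+\sum_{j<l}c_j\big)$. By (3.2), $g\le\bar\eta\sqrt{2k}\,Y\le Y/16$. By (3.4), $Y^2\le E_0+2gY\le E_0+Y^2/8$. Thus $g\le\sqrt{E_0}/10$. It remains to note that $E_k\le\epsilon^2\kappa E_0$ and $E_0=\|s_*\|_A^2$.

(ii) We may enlarge $\eta_1$ so that $\bar\eta=\eta_0=\log\kappa/(48\sqrt\kappa\,T)$. Take $N=\lceil\kappa^{1/4}/\eta_0\rceil$. Then $12\bar\eta^2NT\le\frac12\kappa^{-1/4}\log\kappa<1$. The sum in (3.8) is at least

$$
\frac1{4\eta_0}\log\Big(1+\frac{4N\eta_0}3\Big)>\frac{\log\kappa}{16\eta_0}=3\sqrt\kappa\,T .
$$

Finally, $N-1\le48\kappa^{3/4}T/\log2\le120\gamma^{-3/4}T$. □

## 4. A lower bound for the state solves

We return to the unscaled matrix $A=\gamma I+K^TK$. In the example of this section the state solver is exact except on one plane at the top of the spectrum, where it makes a small rotation. We show that this suffices to stop the convergence of the whole iteration.

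### 4.1. Construction of the problem

Let $10\sqrt\gamma\le\eta\le\frac12$ and $N\ge1$. The map

$$
\lambda(\omega)=\tfrac12+\gamma-\tfrac{1-2\gamma}4\,(\omega+\omega^{-1})
$$

takes the unit circle onto $[2\gamma,1]$. It vanishes at

$$\omega_0=\frac{1-\sqrt{2\gamma}}{1+\sqrt{2\gamma}}\in(\tfrac12,1).$$

Let $\nu$ be the image under this map of the Poisson measure of the unit circle at $\omega_0$. It is a probability measure with support $[2\gamma,1]$. Let $\lambda_0,\dots,\lambda_N$ and $\nu_0,\dots,\nu_N$ be the nodes and weights of its Gauss quadrature rule. The nodes are distinct points of $(2\gamma,1)$, the weights are positive, and the rule is exact up to degree $2N+1$.

On $\mathbb R^{N+1}\oplus\mathbb R^2$ set

$$
K=\operatorname{diag}\big(\sqrt{\lambda_j-\gamma}\big)\oplus I_2,\qquad b=(\sqrt{\nu_0},\dots,\sqrt{\nu_N},1,0)^T .
$$

Let $J$ vanish on $\mathbb R^{N+1}$ and rotate $\mathbb R^2$ by a right angle. The solvers return

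$$\hat y=(I+\eta J)Kd,\qquad \hat z=K^T\hat y .$$

Then (1.2) holds with $\eta_s=\eta$ and $\eta_a=0$, and the computed product is $\tilde Ad$ with $\tilde A=A+\eta J$. If $\mathbb R^2$ is identified with $\mathbb C$, then $\tilde A$ acts there as multiplication by

$$\mu=1+\gamma+\mathrm i\eta .$$

By (2.1), $r_k=R_k(\tilde A)b$ and $p_k=P_k(\tilde A)b$, where the real polynomials $R_k$ and $P_k$ have degree at most $k$ and satisfy

$$
R_0=1,\qquad P_{-1}=0,\qquad P_k=P_{k-1}+R_k/\rho_k,\qquad R_{k+1}(\lambda)=R_k(\lambda)-c_k\lambda P_k(\lambda). \tag{4.1}
$$

We have $c_k>0$ because $J$ is skew–symmetric. For $k\le N$ we have $r_k\ne0$, because $R_k(0)=1$ and so $R_k$ cannot vanish at all $N+1$ nodes. From (2.2) and the exactness of the quadrature rule,

$$
P_k(0)=S_k=\int P_k^2\,d\nu+|P_k(\mu)|^2,\qquad k\le N. \tag{4.2}
$$

### 4.2. Growth of the polynomials

Let $F_k=\sum_{j<k}c_j|P_j(\mu)|^2$. This sequence is nondecreasing, and $F_1=1/b^TAb\ge\frac13$. The key fact is a bound for $P_k$ in the complex plane in which the degree does not appear.

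**LEMMA 4.1.** *Let $1\le k\le N$. Then*

$$
\eta F_k\le|R_k(\mu)|\,|P_k(\mu)|. \tag{4.3}
$$

*If $\lambda\in\mathbb C$ satisfies $|\lambda-\mu|\le2$ and $|\lambda-\bar\mu|\le2$, then*

$$
|P_k(\lambda)|\le|P_k(\mu)|\,(6F_k)^{2/\eta}. \tag{4.4}
$$

*Proof.* Let $Q_k(\lambda,\zeta)=\sum_{j<k}c_jP_j(\lambda)P_j(\zeta)$. Induction on (4.1) gives the Christoffel–Darboux identity

$$
R_k(\zeta)P_k(\lambda)-R_k(\lambda)P_k(\zeta)=(\lambda-\zeta)\,Q_k(\lambda,\zeta). \tag{4.5}
$$

For $\zeta=\mu$ and $\lambda=\bar\mu$ the right hand side is $-2\mathrm i\eta F_k$. This proves (4.3).

Next we write (4.5) for $\zeta=\mu$ and for $\zeta=\bar\mu$, and eliminate $R_k(\lambda)$:

$$
-2\mathrm i\eta F_kP_k(\lambda)=(\lambda-\mu)P_k(\bar\mu)Q_k(\lambda,\mu)-(\lambda-\bar\mu)P_k(\mu)Q_k(\lambda,\bar\mu).
$$

With $M_k=\max\{|Q_k(\lambda,\mu)|,|Q_k(\lambda,\bar\mu)|\}$, this gives

$$
|P_k(\lambda)|\le\frac2\eta\,|P_k(\mu)|\,\frac{M_k}{F_k}. \tag{4.6}
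$$

Consequently, by Bernoulli's inequality,

$$
M_{k+1}\le M_k+c_k|P_k(\lambda)||P_k(\mu)|\le M_k\Big(1+\frac2\eta\,\frac{F_{k+1}-F_k}{F_k}\Big)\le M_k\Big(\frac{F_{k+1}}{F_k}\Big)^{2/\eta}.
$$

Since $P_0$ is constant, $M_1=F_1$. Hence $M_k/F_k\le(F_k/F_1)^{2/\eta}\le(3F_k)^{2/\eta}$. Inserting this into (4.6) and using $2/\eta\le2^{2/\eta}$, we obtain (4.4). □

**LEMMA 4.2.** *Let $\beta=10\sqrt\gamma/\eta$. Then $\sqrt{S_k}\le\frac54(6F_k)^\beta$ for $1\le k\le N$.*

*Proof.* The function

$$f(\omega)=\log^+\big(|P_k(\lambda(\omega))|/\sqrt{S_k}\big)$$

is continuous and subharmonic for $\omega\ne0$. On the circle $|\omega|=\frac12$, both $|\lambda(\omega)-\mu|$ and $|\lambda(\omega)-\bar\mu|$ are at most $\frac12+\frac58+\eta<2$. So (4.2) and (4.4) give $f\le\frac2\eta\log(6F_k)$ on that circle.

Let $h\ge0$ be the harmonic function in the unit disk that equals $f$ on the unit circle. The maximum principle in the annulus $\frac12\le|\omega|\le1$ gives

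$$
f(\omega_0)\le h(\omega_0)+\frac{\log(1/\omega_0)}{\log2}\cdot\frac2\eta\log(6F_k).
$$

By (4.2), $f(\omega_0)\ge\log\sqrt{S_k}$. Since $\log^+t\le t^2/(2e)$, the definition of $\nu$ and (4.2) give

$$h(\omega_0)\le\frac1{2eS_k}\int P_k^2\,d\nu\le\frac1{2e}<\log\tfrac54 .$$

Finally, $\sqrt\gamma\le1/20$ implies $\log(1/\omega_0)\le5\sqrt\gamma\,\log2$. □

**THEOREM 4.1.** *Let $10\sqrt\gamma\le\eta\le\frac12$, $\delta>0$, and $N\ge1$. There are a problem (1.1) with $N+3$ controls and a fixed linear state solver with $\eta_s=\eta$ such that, with exact adjoint solves, the recurrences of Algorithm 2.1 give $\|s_k\|<\delta$ and*

$$
\|r_k\|\ge\tfrac12\,\gamma^{\,5\sqrt\gamma/\eta}\,\|r_0\|,\qquad 0\le k\le N .
$$

*In particular, if $\eta\ge10\sqrt\gamma\log(1/\gamma)$ and $\epsilon\le0.3$, the algorithm does not stop in its first $N$ iterations.*

*Proof.* Let $1\le k\le N$. By (2.2) and (4.3), and because $\beta\le1$,

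$$
\|r_k\|\sqrt{S_k}\ge\max\{1,\eta F_k\}\ge(\eta F_k)^\beta .
$$

When we divide by the bound of Lemma 4.2, the quantity $F_k$ cancels:

$$
\|r_k\|\ge\tfrac45(\eta/6)^\beta\ge\tfrac45\,\gamma^{\beta/2}.
$$

Since $\|r_0\|=\sqrt2$, the residual bound follows. Scaling $b$ as in Section 2.1 gives $\|s_k\|<\delta$. The last assertion holds because $\frac12e^{-1/2}>0.3$. □

For a tolerance that is a power of $\gamma$, the upper and lower bounds agree without logarithmic factors.

**COROLLARY 4.1.** *Fix $q>0$, and let $\epsilon=\gamma^q$ and $\eta_a=0$. Let $\eta_*(\gamma)$ be the supremum of those $\eta_s$ for which the number of iterations of Algorithm 2.1 is bounded uniformly over all problems (1.1), all radii, and all errors satisfying (1.2). Then, for small $\gamma$, the ratio $\eta_*(\gamma)/\sqrt\gamma$ lies between two positive constants that depend only on $q$.*

*Proof.* The ratio $T/\log(2/\gamma)$ is bounded in terms of $q$, so Theorem 3.1(ii) gives the lower bound. For the upper bound, apply Theorem 4.1 with $\eta=10\max\{1,1/q\}\sqrt\gamma$. The relative residuals are then at least $\frac12\gamma^{q/2}$, which exceeds $\epsilon$ for small $\gamma$. □

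The true residual is affected as well. It agrees with $r_k$ on $\mathbb R^{N+1}$ and equals $((1+\gamma)R_k(\mu)+\mathrm i\eta)/\mu$ on the plane. Before $b$ is scaled, therefore, $\|b-As_k\|\ge(\|r_k\|-\eta)/|\mu|$, whereas the point $\tilde A^{-1}b$ has a true residual of norm at most $\eta$.

The stagnation is caused by the conjugate–gradient recurrences. For $\eta_a=0$ and any $\eta_s<1$, the computed product $w$ of a vector $r$ satisfies $r^Tw\ge(1-\eta_s)\|r\|_A^2$ and $\|w\|^2\le2(1+\eta_s)^2\|r\|_A^2$. So one minimal residual step along $r$ multiplies $\|r\|^2$ by at most $1-\frac\gamma2\big(\frac{1-\eta_s}{1+\eta_s}\big)^2$.

## 5. A lower bound for the adjoint solves

An adjoint error is not damped by a later multiplication with $K^T$, and so it can act directly on the lowest eigenvalues. We first prescribe a slowly converging run, in which the search direction is a wave that advances along a path. We then show that the products needed for this run are accurate to order $\gamma^{3/4}$.

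### 5.1. Construction of the problem

Let $\varphi=4\sqrt\gamma$ be small, and let $N=\lfloor\varphi^{-3}\rfloor$. All constants implied by $\mathcal O(\cdot)$ are absolute. For vectors, this symbol refers to the norm.

We work in $\mathbb C^{N+1}$, regarded as a real space with inner product $\operatorname{Re}(u^*v)$, and denote its coordinate vectors by $\mathbf 1_0,\dots,\mathbf 1_N$. Let $L$ be the Laplacian of the path,

$$(Lv)_j=2v_j-v_{j-1}-v_{j+1},\qquad v_{-1}=v_0,\quad v_{N+1}=v_N .$$

Define $A$ by replacing each eigenvalue $\lambda$ of $L$ by $\max\{\lambda/4,2\gamma\}$. Set $K=(A-\gamma I)^{1/2}$ and $b=\mathbf 1_0$. Then $K$ is nonsingular and $\|K\|\le1$.

For $0\le k\le N$ let

$$
\phi_k=\min\{k\varphi^2,\varphi\},\qquad \psi_k=e^{-\mathrm i(\phi_0+\dots+\phi_k)},\qquad \theta_k=1+\mathrm i\phi_k,\qquad B_k=\theta_0\cdots\theta_k,
$$

with $\psi_{-1}=B_{-1}=1$. Note that $0\le\phi_{k+1}-\phi_k\le\varphi^2$, and that $\phi_k=\varphi$ for $k\ge1/\varphi$. With $p_{-1}=0$, define

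$$
v_k=\sum_{j\le k}\psi_j\mathbf 1_j,\qquad p_k=B_kv_k,\qquad q_k=p_k-p_{k-1},\qquad h_k=\|q_k\|^2 .
$$

**LEMMA 5.1.** *Let $r_k=q_k/h_k$ and $d_k=p_k/h_k$ for $k\le N$, and let $w_k=(r_k-r_{k+1})/4$ for $k<N$. These vectors satisfy the recurrences of Algorithm 2.1 with $\alpha_k=4$. Moreover,*

$$
\|r_k\|\ge e^{-k\varphi^2},\qquad h_{k+1}/h_k=1+\mathcal O(\varphi^2).
$$

*Proof.* We have $q_k=\mathrm i\phi_kp_{k-1}+B_k\psi_k\mathbf 1_k$, which is orthogonal to $p_{k-1}$. Hence $p_k^Tr_k=1$, $p_k^Tr_{k+1}=0$, and $\|r_k\|^2=1/h_k$. Therefore $d_k^Tw_k=\|r_k\|^2/4$, which gives $\alpha_k=4$ and Step 2.3. Step 2.5 is the identity $p_{k+1}=p_k+q_{k+1}$, and $r_0=d_0=b$.

Next,

$$
h_k=|B_k|^2(1+k\chi_k),\qquad \chi_k=\frac{\phi_k^2}{1+\phi_k^2}, \tag{5.1}
$$

so that $h_k\le e^{2k\varphi^2}$. The difference $\chi_{k+1}-\chi_k$ lies in $[0,2\varphi^3]$ and vanishes for $k\ge1/\varphi$. Thus $0\le(k+1)\chi_{k+1}-k\chi_k\le3\varphi^2$, which gives the last assertion. □

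### 5.2. Accuracy of the products

For $0\le k<N$ let

$$g_k=\varphi^2v_k+\psi_{k+1}\mathbf 1_k-\psi_k\mathbf 1_{k+1}.$$

We compare both the exact and the prescribed product with this vector.

**LEMMA 5.2.** *For $0\le k<N$, we have $4Av_k=g_k+\mathcal O(\varphi^{3/2})$.*

*Proof.* Since $\psi_{-1}=\psi_0$, a direct calculation gives

$$
Lv_k=\sum_{j\le k}\big(2-e^{\mathrm i\phi_j}-e^{-\mathrm i\phi_{j+1}}\big)\psi_j\mathbf 1_j+\psi_{k+1}\mathbf 1_k-\psi_k\mathbf 1_{k+1}.
$$

The expression in parentheses is $\mathcal O(\varphi^2)$ for the $\mathcal O(1/\varphi)$ indices $j<1/\varphi$. For the remaining indices, of which there are at most $\varphi^{-3}$, it equals $\varphi^2+\mathcal O(\varphi^4)$. Hence

$$
Lv_k=g_k+\mathcal O(\varphi^{3/2}). \tag{5.2}
$$

Let $\Pi$ be the spectral projector of $L$ for the interval $[0,\varphi^2/2]=[0,8\gamma]$. Then $4A-L=(\frac12\varphi^2I-L)\Pi$. By (5.2) and $|\psi_{k+1}-\psi_k|\le\varphi$,

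$$
\|(4A-L)v_k\|\le\|\Pi(\varphi^2I-L)v_k\|\le\|\Pi(\mathbf 1_k-\mathbf 1_{k+1})\|+\varphi\|\Pi\mathbf 1_k\|+\mathcal O(\varphi^{3/2}). \tag{5.3}
$$

The eigenvalues of $L$ are $4\sin^2(\xi_l/2)$, where $\xi_l=\pi l/(N+1)$ and $0\le l\le N$. The corresponding unit eigenvectors have entries $\cos(\xi_l(j+\frac12))$ multiplied by a factor of at most $\sqrt{2/(N+1)}$. Those in the range of $\Pi$ have $\xi_l=\mathcal O(\varphi)$, and there are $\mathcal O(N\varphi)$ of them. Therefore

$$\|\Pi\mathbf 1_k\|^2=\mathcal O(\varphi),\qquad \|\Pi(\mathbf 1_k-\mathbf 1_{k+1})\|^2=\mathcal O(\varphi^3).$$

The lemma now follows from (5.2) and (5.3). □

**LEMMA 5.3.** *For $0\le k<N$, we have $4h_kw_k/B_k=g_k+\mathcal O(\varphi^{3/2})$.*

*Proof.* From $q_k-q_{k+1}=2p_k-p_{k-1}-p_{k+1}$ we obtain

$$
\frac{q_k-q_{k+1}}{B_k}=\big(2-\theta_k^{-1}-\theta_{k+1}\big)v_k+\frac{\psi_k}{\theta_k}\mathbf 1_k-\theta_{k+1}\psi_{k+1}\mathbf 1_{k+1}.
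$$

Here $\psi_k/\theta_k=\psi_{k+1}+\mathcal O(\varphi^2)$ and $\theta_{k+1}\psi_{k+1}=\psi_k+\mathcal O(\varphi^2)$.

If $k<1/\varphi$, the coefficient of $v_k$ is $\mathcal O(\varphi^2)$, and $\|v_k\|=\mathcal O(\varphi^{-1/2})$. Otherwise the coefficient equals $\varphi^2/(1+\mathrm i\varphi)=\varphi^2+\mathcal O(\varphi^3)$, and $\|v_k\|\le\varphi^{-3/2}$. In both cases,

$$(q_k-q_{k+1})/B_k=g_k+\mathcal O(\varphi^{3/2}).$$

Finally,

$$4h_kw_k=q_k-q_{k+1}+(1-h_k/h_{k+1})\,q_{k+1}.$$

By (5.1), $\|q_{k+1}\|=\mathcal O(\varphi^{-1/2}|B_k|)$. By Lemma 5.1, the last term is therefore $\mathcal O(\varphi^{3/2}|B_k|)$. □

**THEOREM 5.1.** *There are absolute constants $C,\gamma_0>0$ with the following property. For $\gamma\le\gamma_0$ and $\delta>0$, there are a problem (1.1) with $\mathcal O(\gamma^{-3/2})$ controls and a sequence of adjoint errors satisfying (1.2) with $\eta_s=0$ and $\eta_a=C\gamma^{3/4}$, such that the recurrences of Algorithm 2.1 give $\|s_k\|<\delta$ and*

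$$
\|r_k\|\ge e^{-16\gamma k}\,\|r_0\|,\qquad 0\le k\le\gamma^{-3/2}/64 .
$$

*Consequently the algorithm performs at least*

$$\min\Big\{\frac{\log(1/\epsilon)}{16\gamma},\ \frac1{64\gamma^{3/2}}\Big\}$$

*iterations.*

*Proof.* In iteration $k<N$, let the solvers return $\hat y=Kd_k$ and $\hat z=w_k-\gamma d_k$. Let all later solves be exact. Since $d_k=B_kv_k/h_k$ and $A$ is complex linear, Lemmas 5.2 and 5.3 give

$$
\|\hat z-K^T\hat y\|=\|w_k-Ad_k\|=\mathcal O(\varphi^{3/2})\,|B_k|/h_k .
$$

Coordinate $k+1$ of $d_k$ is zero, and that of $g_k$ has modulus one. So Lemma 5.2 also gives

$$
\|K^T\hat y\|=\|(A-\gamma I)d_k\|\ge\big(\tfrac14-\mathcal O(\varphi^{3/2})\big)\,|B_k|/h_k .
$$

For small $\gamma$, the relative error is thus $\mathcal O(\varphi^{3/2})=\mathcal O(\gamma^{3/4})$. The residual bound follows from Lemma 5.1, because $\varphi^2=16\gamma$ and $\|r_0\|=1$. Scaling $b$ as in Section 2.1 completes the proof. □

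## 6. Conclusions and future work

For the problems (1.1), the inner iteration of the inexact TRIP SQP algorithms keeps the worst–case speed of exact conjugate gradients under errors far larger than the least eigenvalue of the reduced Hessian. Up to logarithmic factors, the admissible relative errors are $\gamma^{1/2}$ for the state solve and $\gamma^{3/4}$ for the adjoint solve, and both exponents are optimal. The examples do not contradict the global convergence theorem of [6], which asks only for Cauchy decrease. They limit what can be proved about the cost of a step, and they show that the truncation test should be accompanied by an iteration limit or by restarts.

Some questions are not settled here. A logarithmic gap remains between Theorem 3.1(i) and the lower bounds. Theorem 5.1 proves a loss of acceleration, and we do not know whether adjoint errors of order $\gamma^{3/4}$ can also prevent termination. We have not treated the coupled approach or the affine scaling for finite bounds. Finally, the errors in both examples are constructed, and particular multigrid or Krylov solvers may permit weaker accuracy requirements.
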